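# ON MAPPINGS THAT ARE QUASI-ϕ-NONEXPANSIVE FOR TWO EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth and strictly convex real Banach space of dimension at least two, and let $\phi_p$ be the Bregman distance of $\|\cdot\|^p$, $p>1$. We prove that if $T:E\to E$ is quasi-nonexpansive for both $\phi_p$ and $\phi_q$, where $p\ne q$, then its fixed point set lies on a line through the origin, is a convex cone, or is the intersection of a convex cone with a ball centred at the origin. No continuity of $T$ is assumed. For duality mappings with arbitrary gauges, this conclusion holds exactly when the two gauges are proportional on no interval. If $E$ is uniformly convex and uniformly smooth, every nonempty closed convex set of these forms occurs. In reflexive spaces, we also determine the fixed point sets for which one exponent can always be replaced by another, and the sets whose generalized projection does not depend on the exponent.

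**Keywords.** Fixed point; Quasi-ϕ-nonexpansive; Duality mapping; Gauge; Generalized projection.

## 1. Introduction

Let $E$ be a smooth real Banach space. For $p>1$, let $J_p$ be its generalized duality mapping, and put

$$\phi_p(c,x)=\|c\|^p-p\langle c,J_px\rangle+(p-1)\|x\|^p. \tag{1.1}$$

A mapping $T$ with nonempty fixed point set $F(T)$ is *quasi-$\phi_p$-nonexpansive* if $\phi_p(c,Tx)\le\phi_p(c,x)$ for every $c\in F(T)$ and every $x$ in its domain.

The functional $\phi=\phi_2$ underlies the generalized projection of Alber [1] and the classes of mappings studied by Matsushita and Takahashi [10] and by Qin, Cho and Kang [13]. Other powers of the norm were used by Butnariu, Iusem and Resmerita [3] and by Schöpfer, Louis and Schuster [14]. Kostecki [9] recently gave an extensive account of the theory for general gauges.

In 2020, Nnakwe [11] studied split equality equilibrium and fixed point problems for quasi-$\phi$-nonexpansive mappings in 2-uniformly convex spaces. Chidume and Adamu [6] then considered $p$-uniformly convex spaces, $p\ge2$. Two exponents occur together in their paper. Their resolvents are built from $J_p$, and their mappings are defined through a functional with exponent $p$. The name of the class and the generalized projection come from the theory for exponent 2, and the last step of their proof returns to $\phi$. This suggests the following question.

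**Question.** When can a mapping be quasi-nonexpansive for two different exponents?

The closest earlier works known to us are those of Censor and Elfving [5] and Byrne [4]. They designed special algorithms to accommodate several Bregman distances, since successive projections for different distances need not find a common point. We have not found a description of the mappings that are compatible with two distances generated by the same norm.

**Remark 1.1.** In [6], the last term of (1.1) is printed as $\|J_px\|^p$. For $p>2$, the resulting functional takes the negative value $2-p$ when $c=x$ is a unit vector. We therefore use the standard normalization (1.1). The two agree for $p=2$, and our application to the algorithm of [6] in Remark 3.2 is valid for both. No result of [6] is used below.

In this paper, we answer the question for mappings defined on a smooth and strictly convex space of dimension at least two. The main result, Theorem 3.1, shows that two exponents force the fixed point set to have one of the forms listed in the abstract. It holds for any two nowhere proportional gauges, and only a hemicontractive inequality is needed for the second one. Theorem 3.2 shows that this result is sharp. Theorems 3.3 and 3.4 describe how the property passes from one exponent to another. Theorem 3.5 shows that mixing exponents can stop an iteration at a point that is not a solution.

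## 2. Preliminaries

Throughout, $E$ is a smooth and strictly convex real Banach space with $\dim E\ge2$. We write $B_R=\{x:\|x\|\le R\}$, with $B_\infty=E$. All cones have vertex $0$. For $x\ne0$, let $j(x)$ be the Gâteaux derivative of the norm at $x$, and put $j(0)=0$. The mapping $j$ is norm-to-weak* continuous away from $0$. See [7] for the standard facts about duality mappings.

A *gauge* is an increasing homeomorphism $g$ of $[0,\infty)$ onto itself. Define

$$J_gx=g(\|x\|)j(x),\qquad D_g(c,x)=\int_{\|x\|}^{\|c\|}g(t)\,dt-\langle c-x,J_gx\rangle.$$

Thus $D_g$ is the Bregman distance of a strictly convex function, and $D_g(c,x)>0$ for $c\ne x$. For $g(t)=t^{p-1}$, we have $J_g=J_p$ and $pD_g=\phi_p$. We write $J=J_2$. Direct computation gives

$$D_g(c,y)-D_g(c,x)=\langle c,J_gx-J_gy\rangle-\int_{\|y\|}^{\|x\|}t\,dg(t), \tag{2.1}$$

$$D_g(c,y)-D_g(c,x)=D_g(x,y)+\langle c-x,J_gx-J_gy\rangle, \tag{2.2}$$

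$$D_g(c,x)\ge d_g(\|c\|,\|x\|),\qquad\text{where }\ d_g(r,\rho)=\int_\rho^r(r-t)\,dg(t). \tag{2.3}$$

Equality holds in (2.3) when $c$ and $x$ lie on one ray from $0$. The continuous function $d_g(r,\cdot)$ vanishes at $r$, decreases strictly on $[0,r]$ and increases strictly on $[r,\infty)$.

**Definition 2.1.** Let $C\subset E$ be closed and convex, and let $T:C\to E$ have a fixed point. We call $T$

(i) *quasi-$D_g$-nonexpansive* if $D_g(c,Tx)\le D_g(c,x)$ for all $c\in F(T)$ and $x\in C$;

(ii) *$D_g$-hemicontractive* if $D_g(c,Tx)\le D_g(c,x)+D_g(x,Tx)$ for all $c\in F(T)$ and $x\in C$.

Clearly (i) implies (ii). By (2.2), condition (ii) is equivalent to

$$\langle c-x,J_gx-J_gTx\rangle\le0,\qquad c\in F(T),\ x\in C. \tag{2.4}$$

It is well known that (i) makes $F(T)$ closed and convex (see, e.g., [2]). Indeed, by (2.1) the inequality in (i) extends to every $c$ in the closed convex hull of $F(T)$, and the choice $x=c$ gives $Tc=c$.

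**Definition 2.2.** A *sector* is a set $K\cap B_R$, where $K$ is a closed convex cone and $0<R\le\infty$. A nonempty closed convex set is *exceptional* if it is a sector or lies on a line through $0$. Two gauges $g,h$ are *nowhere proportional* if $h/g$ is constant on no nonempty open subinterval of $(0,\infty)$.

We recall two known results.

**Lemma 2.1** (see [1, 9]). *Let $F\subset E$ be nonempty, closed and convex. A point $z\in F$ minimizes $D_g(\cdot,x)$ over $F$ if and only if*

$$\langle c-z,J_gx-J_gz\rangle\le0\qquad\text{for all }c\in F.$$

*There is at most one such point, denoted by $\Pi_F^gx$. If $E$ is reflexive or $F$ is compact, it exists for every $x$, and $\Pi^g_F$ is quasi-$D_g$-nonexpansive with fixed point set $F$.*

For $g(t)=t^{p-1}$, we write $\Pi_F^p$.

**Lemma 2.2** [8]. *Let $E$ be uniformly convex and smooth. If $\{x_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

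The next lemma allows us to treat gauges without assuming that they are differentiable.

**Lemma 2.3.** *Let $g,h$ be nowhere proportional gauges, and put $k=h/g$. For $i\in\mathbb N$, let $\Gamma_i$ be the set of $t>0$ such that*

$$|k(t)-k(t')|\ge\tfrac1i|g(t)-g(t')|\qquad\text{whenever }t'>0\text{ and }|t-t'|<\tfrac1i.$$

*Call $r>0$ good if, for some $i$, it is an accumulation point of $\Gamma_i$ from both sides. Then every nonempty open interval $I\subset(0,\infty)$ contains uncountably many good points.*

*Proof.* Put $\omega=g+h$. The functions $g\circ\omega^{-1}$ and $h\circ\omega^{-1}$ are positive and 1-Lipschitz on $(0,\infty)$. Hence $k\circ\omega^{-1}$ is locally Lipschitz. It is not constant on $\omega(I)$, so it has a nonzero derivative at $\omega(t)$ for uncountably many $t\in I$. Since $|\omega(t)-\omega(t')|\ge|g(t)-g(t')|$, each such $t$ belongs to some $\Gamma_i$. Therefore $\Gamma_i\cap I$ is uncountable for some $i$. Finally, all but countably many points of any subset of $\mathbb R$ are two-sided accumulation points of that subset. □

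**Lemma 2.4.** *Let $F$ be exceptional and different from $\{0\}$ and from every $B_R$, $0<R\le\infty$. Then there are a unit vector $e$ and a nonzero $\ell\in E^*$ such that $\ell\le0$ on $F$, $\langle e,\ell\rangle=0$, and the interval $I=\{t>0:te\in F\}$ is nonempty. Unless $F$ is a singleton, $e$ can be chosen so that $I$ has nonempty interior.*

*Proof.* If $F$ lies on a line through $0$, take $\ell$ vanishing on that line and choose the orientation of $e$ suitably. Otherwise $F=K\cap B_R$ with $K\ne\{0\},E$. Since $E\setminus\{0\}$ is connected, $K$ has a nonzero boundary point. By the Bishop–Phelps theorem [12], support points are dense in the boundary of $K$. So $K$ has a support point $e$ of norm one. A functional $\ell$ supporting the cone $K$ at $e$ has the required properties. □

## 3. Main results

The central argument compares the two functionals $J_gx-J_gTx$ and $J_hx-J_hTx$. Near a smooth boundary point of a plane section of $F(T)$, both must almost annihilate the tangent. However, a suitable combination of them is a multiple of $j(x)$.

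**Lemma 3.1.** *Let $g,h$ be gauges and put $k=h/g$. Let $T:C\to E$ be quasi-$D_g$-nonexpansive and $D_h$-hemicontractive. Let $z=re\in F(T)$, where $r>0$ and $\|e\|=1$. Assume the following.*

*(a) There are a vector $\tau$, linearly independent of $e$, and a curve $\gamma:(-\eta,\eta)\to F(T)\cap\operatorname{span}\{e,\tau\}$ such that $\gamma(0)=z$, $\gamma'(0)=\tau$ and $\langle\tau,j(e)\rangle\ne0$.*

*(b) There are positive numbers $r_n\to r$ such that $x_n=r_ne\in C\setminus F(T)$.*

*Then $\rho_n=\|Tx_n\|$ satisfies $\rho_n\ne r_n$, $\rho_n\to r$, and*

$$\frac{k(r_n)-k(\rho_n)}{g(r_n)-g(\rho_n)}\longrightarrow0. \tag{3.1}$$

*Proof.* Put $y_n=Tx_n$, $a_n=J_gx_n-J_gy_n$ and $b_n=J_hx_n-J_hy_n$. By (2.3),

$$d_g(r,\rho_n)\le D_g(z,y_n)\le D_g(z,x_n)=d_g(r,r_n)\to0.$$

Hence $\rho_n\to r$.

Let $\beta_n=\int_{\rho_n}^{r_n}t\,dg(t)$. Apply (2.1) with $c=z$, and then with $c=x_n$, using $D_g(x_n,y_n)>0$. We obtain

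$$\frac{\beta_n}{r_n}<\langle e,a_n\rangle\le\frac{\beta_n}{r}.$$

In particular, $\beta_n\ne0$, so $\rho_n\ne r_n$. Put $\delta_n=g(r_n)-g(\rho_n)$. The quotient $\beta_n/\delta_n$ lies between $\rho_n$ and $r_n$. Therefore

$$\langle e,a_n\rangle/\delta_n\to1. \tag{3.2}$$

Next, write $\gamma(s)=(r+\eta_1(s))e+(s+\eta_2(s))\tau$, where $\eta_1(s),\eta_2(s)=o(s)$. For $\xi\in\{a_n,b_n\}$, inequality (2.4) with $c=\gamma(s)$ gives

$$(s+\eta_2(s))\langle\tau,\xi\rangle\le(r_n-r-\eta_1(s))\langle e,\xi\rangle.$$

Note that $r_n\ne r$. Taking $s=\pm|r_n-r|^{1/2}$, we find $\varepsilon_n\to0$ such that, for large $n$,

$$|\langle\tau,a_n\rangle|\le\varepsilon_n|\langle e,a_n\rangle|,\qquad|\langle\tau,b_n\rangle|\le\varepsilon_n|\langle e,b_n\rangle|. \tag{3.3}$$

For large $n$, we also have $\rho_n>0$ and

$$b_n=k(\rho_n)a_n+\kappa_nj(e),\qquad\text{where }\ \kappa_n=\big(k(r_n)-k(\rho_n)\big)g(r_n).$$

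Evaluating this identity at $\tau$ and at $e$, and using (3.3), we get

$$|\kappa_n|\,|\langle\tau,j(e)\rangle|\le\varepsilon_n\big(|\kappa_n|+2k(\rho_n)|\langle e,a_n\rangle|\big).$$

Since $\langle\tau,j(e)\rangle\ne0$, it follows from (3.2) that $\kappa_n/\delta_n\to0$. As $g(r_n)\to g(r)>0$, this proves (3.1). □

The main theorem uses the following assumptions.

**Setting 1.**

(1) $g$ and $h$ are nowhere proportional gauges. For example, $g(t)=t^{p-1}$ and $h(t)=t^{q-1}$ with $p\ne q$.

(2) $C\subset E$ is closed and convex, and $T:C\to E$ is quasi-$D_g$-nonexpansive and $D_h$-hemicontractive.

(3) For each $z\in F(T)$, we have $tz\in C$ for all $t$ sufficiently close to $1$.

Condition (3) holds if $C=E$, if $C$ is a cone, or if $F(T)\subset\operatorname{int}C$. Some condition of this kind is needed, as the identity mapping of an arbitrary $C$ shows.

**Theorem 3.1.** *In Setting 1, the set $F(T)$ is exceptional.*

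*Proof.* Put $F=F(T)$, and assume that $F$ does not lie on a line through $0$. We show in four steps that $F$ is a sector.

**Step 1.** We describe the plane sections of $F$.

Let $c_0,c_1\in F$ be linearly independent, and put $w(s)=(1-s)c_0+sc_1$. The set

$$\Lambda=\{(s,\lambda)\in[0,1]\times(0,\infty):w(s)\in\lambda F\}$$

is convex and contains $[0,1]\times\{1\}$. Hence

$$\mu_-(s)=\inf\{\lambda:(s,\lambda)\in\Lambda\}$$

is a convex function with values in $[0,1]$. If $0\notin F$, then

$$\mu_+(s)=\sup\{\lambda:(s,\lambda)\in\Lambda\}$$

is a concave function with $1\le\mu_+(s)\le\|w(s)\|/\operatorname{dist}(0,F)$.

Let $\mu$ denote $\mu_-$ or, when $0\notin F$, either of these two functions. Since $F$ is closed, $w(s)/\mu(s)\in F$ whenever $\mu(s)>0$.

**Step 2.** We show that $\nu(s)=\mu(s)/\|w(s)\|$ is constant on $(0,1)$.

The function $\|w(s)\|$ is positive, convex and differentiable, hence of class $C^1$. The function $\mu$ is convex or concave. It follows that $\nu$ is locally Lipschitz on $(0,1)$, that $\mu$ and $\nu$ are differentiable outside a countable set $N$, and that $\nu'$ is continuous on $(0,1)\setminus N$.

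Suppose that $\nu$ is not constant. Then $\nu'(s_0)\ne0$ for some $s_0\notin N$. Since $\nu\ge0$, we have $\nu(s_0)>0$. Choose an open interval $U\subset(0,1)$ containing $s_0$ such that $\nu>0$ on $U$ and $\nu'\ne0$ on $U\setminus N$. The range of $1/\nu$ on $U$ contains an open interval. By Lemma 2.3, there is $s_1\in U\setminus N$ for which $r=1/\nu(s_1)$ is good.

For small $s$, put $\gamma(s)=w(s_1+s)/\mu(s_1+s)\in F$. Let $z=\gamma(0)=re$ and $\tau=\gamma'(0)$. Then $\|e\|=1$ and

$$\tau=\frac{c_1-c_0-\mu'(s_1)z}{\mu(s_1)},\qquad\langle\tau,j(e)\rangle=(1/\nu)'(s_1)\ne0.$$

The vectors $e$ and $\tau$ span the same plane as $c_0$ and $c_1$. So condition (a) of Lemma 3.1 holds.

If $\mu=\mu_-$, then $te\notin F$ for $t>r$. If $\mu=\mu_+$, then $te\notin F$ for $0<t<r$. Since $r$ is good, there are $i\in\mathbb N$ and $r_n\in\Gamma_i$ tending to $r$ from the appropriate side. By condition (3), we may assume that $r_ne\in C\setminus F$.

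Lemma 3.1 now applies. It gives $\rho_n-r_n\to0$. By the definition of $\Gamma_i$, the quotient in (3.1) eventually has absolute value at least $1/i$. This contradicts (3.1).

**Step 3.** We show that $0\in F$.

Otherwise, by Step 2, the concave function $\mu_+$ is a positive multiple of $\|w(s)\|$ on $(0,1)$. But $w(s)$ and $w(s')$ are linearly independent for $s\ne s'$. Strict convexity of $E$ therefore makes $\|w(s)\|$ strictly convex, a contradiction.

**Step 4.** We show that $F$ is a sector.

Let $m_F$ be the Minkowski functional of $F$. Since $F$ is closed and convex and contains $0$, this functional is lower semicontinuous and $F=\{m_F\le1\}$. The function $\mu_-=m_F\circ w$ is thus finite, convex and lower semicontinuous on $[0,1]$. Hence it is continuous there, and Step 2 gives

$$\frac{m_F(c_0)}{\|c_0\|}=\frac{m_F(c_1)}{\|c_1\|}.$$

This holds for every independent pair in $F$. It also holds for two nonzero dependent points of $F$, since both can be compared with a point of $F$ outside their span.

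Consequently, there is $R\in(0,\infty]$ such that $m_F=\|\cdot\|/R$ on the convex cone $K=\bigcup_{t>0}tF$. Therefore $F=K\cap B_R$. The cone $K$ is closed because $K\cap B_R$ is closed and $R>0$. □

**Remark 3.1.** Affine subspaces of positive dimension that miss $0$ are not exceptional. Neither are half-spaces whose boundary misses $0$, nor segments with linearly independent endpoints. A mapping $T:E\to E$ with such a fixed point set is quasi-$\phi_p$-nonexpansive for *at most one* $p$. In a Hilbert space, a nonexpansive mapping with such a fixed point set is therefore quasi-$\phi_p$-nonexpansive only for $p=2$.

We next show that Theorem 3.1 is sharp, both for the sets and for the gauges.

**Theorem 3.2.** *(i) Let $E$ be uniformly convex and uniformly smooth. Every exceptional set is the fixed point set of a continuous mapping $T:E\to E$ that is quasi-$D_g$-nonexpansive for all gauges $g$ simultaneously.*

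*(ii) If the gauges $g,h$ are proportional on some nonempty open interval, there is a continuous mapping $T:E\to E$ that is both quasi-$D_g$-nonexpansive and quasi-$D_h$-nonexpansive, and whose fixed point set is not exceptional.*

*Proof.* (i) Here $J$, $J^{-1}$ and all metric projections onto nonempty closed convex sets are continuous.

**Step 1.** We treat a closed convex cone $K$.

For $x\notin K$, put $\ell_x=j(x-P_Kx)$, where $P_K$ is the metric projection. Then $\ell_x\le0$ on $K$, and $\langle x,\ell_x\rangle=\operatorname{dist}(x,K)>0$. The function

$$t\mapsto\|Jx-t\ell_x\|^2-\|x\|^2$$

is strictly convex and coercive. It vanishes at $0$, where its derivative is $-2\langle x,\ell_x\rangle<0$. Thus it has exactly one positive zero $t_x$, and $t_x\le2\|x\|$. The function changes sign at $t_x$, so $t_x$ depends continuously on $x\notin K$.

Define $T_Kx=J^{-1}(Jx-t_x\ell_x)$ for $x\notin K$, and $T_Kx=x$ for $x\in K$. Then $F(T_K)=K$, and $T_K$ preserves norms. By (2.1), for $x\notin K$ and every gauge $g$,

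$$D_g(c,T_Kx)-D_g(c,x)=\frac{g(\|x\|)}{\|x\|}\,t_x\langle c,\ell_x\rangle.$$

This is nonpositive for $c\in K$. Taking $c=x$ and $g(t)=t$ gives $\phi(x,T_Kx)\le4\|x\|\operatorname{dist}(x,K)$. By Lemma 2.2, $T_K$ is also continuous at the points of $K$.

**Step 2.** We treat sectors, and intervals on a line having $0$ as a relative interior point.

If $F=K\cap B_R$, let $Q$ be the radial retraction onto $B_R$. If $F=\{te:t\in\mathbb R,\ -a\le t\le b\}$, where $\|e\|=1$ and $a,b\in(0,\infty]$, let $K=\mathbb Re$, $Q0=0$, and

$$Qx=\Big[1-\langle e,j(x)\rangle^+\Big(1-\frac b{\|x\|}\Big)^+-\langle e,j(x)\rangle^-\Big(1-\frac a{\|x\|}\Big)^+\Big]x.$$

In both cases, $Q$ is continuous, $Qx\in[0,x]$, and $F=K\cap F(Q)$. Moreover, whenever $Qx\ne x$, we have $\langle c,j(x)\rangle\le\|Qx\|$ for all $c\in F$. Hence (2.1) gives

$$D_g(c,Qx)-D_g(c,x)=\int_{\|Qx\|}^{\|x\|}\big(\langle c,j(x)\rangle-t\big)\,dg(t)\le0,\qquad c\in F.$$

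Put $T=T_KQ$. If $Tx=x$, then $\|Qx\|=\|x\|$, so $Qx=x$ and $x\in K$. Thus $F(T)=F$, and $T$ has the required properties.

**Step 3.** We treat the remaining sets.

These have the form $F=Ie$, where $\|e\|=1$ and $I\subset[0,\infty)$ is a closed interval. Put $Tx=P_I(\|x\|)e$. Then $F(T)=F$, and for $t\in I$, (2.3) gives

$$D_g(te,Tx)=d_g(t,P_I\|x\|)\le d_g(t,\|x\|)\le D_g(te,x).$$

(ii) Suppose that $h=\kappa g$ on $(a,b)$, where $0<a<b<\infty$. Let $S=\{x:a<\|x\|<b\}$, so that $D_h=\kappa D_g$ on $S\times S$. Fix $c_0\in S$. Let $F=[c_0,c_1]\subset S$, where $c_1$ is close to $c_0$ and linearly independent of it. Then $F$ is not exceptional.

The mapping $T=\Pi_F^g$ is continuous, because $F$ is compact, $D_g$ is jointly continuous, and the minimizer is unique. For $c\in F$ and $x\in S$, the inequality $D_h(c,Tx)\le D_h(c,x)$ follows from the one for $D_g$. For $c\in F$ and $x\notin S$, we have

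$$D_h(c,Tx)\le2h(b)\|c_1-c_0\|,\qquad D_h(c,x)\ge\min\{d_h(\|c\|,a),d_h(\|c\|,b)\}.$$

As $c_1\to c_0$, the first bound tends to zero and the second stays bounded away from zero, uniformly in $c\in F$. This proves (ii). □

The metric projection onto a set is the same for every gauge. For generalized projections, this happens only in two cases.

**Corollary 3.1.** *Let $E$ be reflexive, let $g,h$ be nowhere proportional, and let $F$ be nonempty, closed and convex. Then $\Pi_F^g=\Pi_F^h$ if and only if $F$ is a singleton or $F=B_R$ for some $0<R\le\infty$.*

*Proof.* By Lemma 2.1, the projection onto $B_R$ is the radial retraction for every gauge. The case of a singleton is trivial.

Conversely, suppose that the projections agree. Then $F$ is exceptional by Theorem 3.1. Suppose that $F$ is neither a singleton nor some $B_R$, and take $e,\ell,I$ from Lemma 2.4, with $\operatorname{int}I\ne\emptyset$. Let $\rho<r$ be interior points of $I$. Choose $t>0$ with $\|g(\rho)j(e)+t\ell\|=g(r)$. By reflexivity, there is $x$ with

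$$J_gx=g(\rho)j(e)+t\ell.$$

Then $\|x\|=r$, and Lemma 2.1 gives $\Pi_F^gx=\rho e$. Hence also $\Pi_F^hx=\rho e$. Applying Lemma 2.1 with $c=(\rho\pm\varepsilon)e$, we obtain

$$h(\rho)=\langle e,J_hx\rangle=\frac{h(r)}{g(r)}\,g(\rho).$$

Thus $h/g$ is constant on $\operatorname{int}I$, a contradiction. □

Theorems 3.1 and 3.2 identify the fixed point sets for which *some* mapping admits two exponents. We now identify those for which *every* mapping passes from $p$ to $q$. No continuity is imposed on the mappings in the next theorem.

**Theorem 3.3.** *Let $E$ be reflexive, let $p,q>1$ be distinct, and let $F\subset E$ be nonempty, closed and convex. The following are equivalent.*

*(a) Every quasi-$\phi_p$-nonexpansive mapping $T:E\to E$ with $F(T)=F$ is quasi-$\phi_q$-nonexpansive.*

*(b) Either $F=\{0\}$, or $F=E$, or $p<q$ and $F=B_R$ for some $0<R<\infty$.*

*Proof.* Put $g(t)=t^{p-1}$ and $h(t)=t^{q-1}$.

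(b) ⇒ (a). The case $F=E$ is trivial. For $F=\{0\}$, both properties say that $\|Tx\|\le\|x\|$ for all $x$.

Let $F=B_R$ and $p<q$. Fix $x$ with $r=\|x\|>R$, and put $\rho=\|Tx\|$, $a=J_px-J_pTx$ and $b=J_qx-J_qTx$. Taking $c=0$ shows that $\rho\le r$. By (2.1),

$$R\big(g(r)-g(\rho)\big)\le R\|a\|\le\int_\rho^rt\,dg(t). \tag{3.4}$$

The function $\omega(t)=\frac{q-1}{p-1}t^{q-p}-\rho^{q-p}$ is nonnegative and increasing on $[\rho,r]$, and $\omega\,dg=dh-\rho^{q-p}dg$. Moreover,

$$b=\rho^{q-p}a+(r^{q-p}-\rho^{q-p})J_px,\qquad\int_\rho^r\omega\,dg=(r^{q-p}-\rho^{q-p})g(r).$$

Therefore

$$R\|b\|\le\rho^{q-p}\int_\rho^rt\,dg+R\int_\rho^r\omega\,dg=\int_\rho^rt\,dh-\int_\rho^r(t-R)\omega(t)\,dg(t).$$

The last integral is clearly nonnegative if $\rho\ge R$. If $\rho<R$, it is at least $\omega(R)\int_\rho^r(t-R)\,dg$, which is nonnegative by (3.4). Thus $R\|b\|\le\int_\rho^rt\,dh$, and (a) follows from (2.1).

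(a) ⇒ (b). Applying (a) and Theorem 3.1 to $\Pi_F^p$, we see that $F$ is exceptional. Suppose that (b) fails. It suffices to find $x,y\in E$ and $c_0\in F$ such that

$$\phi_p(c,y)\le\phi_p(c,x)\ \text{ for all }c\in F,\qquad\phi_q(c_0,y)>\phi_q(c_0,x). \tag{3.5}$$

Indeed, (3.5) forces $x\ne y$ and $x\notin F$. The mapping that sends $x$ to $y$ and agrees with $\Pi_F^p$ elsewhere then contradicts (a).

If $F=B_R$ and $q<p$, take $y=0$, any $x$ with $\|x\|=Rp/(p-1)$, and $c_0=Rx/\|x\|$. Then (3.5) follows from (2.1), because $(q-1)/q<(p-1)/p$.

In all other cases, take $e,\ell,I$ from Lemma 2.4, and fix $c_0\in Ie$. Put $v=\operatorname{sgn}(q-p)\,j(e)$. Choose $t>0$ such that $u=2^{1-p}v+t\ell$ has norm one. For $r>0$, reflexivity provides $x,y$ with

$$\|x\|=r,\quad j(x)=u,\qquad\|y\|=r/2,\quad j(y)=v.$$

Then $J_px-J_py=r^{p-1}t\ell$ is nonpositive on $F$, so (2.1) gives the first part of (3.5). It also gives

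$$D_h(c_0,y)-D_h(c_0,x)\ge r^{q-1}|2^{1-p}-2^{1-q}|\,\|c_0\|-r^q.$$

The right side is positive for small $r$. □

For a mapping $T$ with a fixed point, let $\mathcal E(T)$ be the set of $p>1$ for which $T$ is quasi-$\phi_p$-nonexpansive. This set is relatively closed in $(1,\infty)$, since $\phi_p(c,x)$ is continuous in $p$. One might expect it to be an interval. In fact, closedness is the only general restriction.

**Theorem 3.4.** *Let $c\in E\setminus\{0\}$, and let $Z$ be any relatively closed subset of $(1,\infty)$. There is a continuous mapping $T:E\to E$ with $F(T)=\{c\}$ and $\mathcal E(T)=Z$.*

*Proof.* By homogeneity, we may assume that $\|c\|=1$. If $Z=(1,\infty)$, take $T\equiv c$. Otherwise, write

$$(1,\infty)\setminus Z=\bigcup_{n\ge1}(\alpha_n,\beta_n),\qquad\text{with }\ [\alpha_n,\beta_n]\subset(1,\infty)\setminus Z,\ \ \alpha_n<\beta_n.$$

For nonzero $x,y$, put $r=\|x\|$, $\rho=\|y\|$, $a=r-\langle c,j(x)\rangle$ and $b=\langle c,j(y)\rangle-\rho$. By (2.1),

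$$\Delta_p(x,y):=\frac{\phi_p(c,x)-\phi_p(c,y)}p=ar^{p-1}+b\rho^{p-1}-\int_\rho^rt^{p-1}dt. \tag{3.6}$$

We use the right side to define $\Delta_1$ as well. The idea is to read (3.6) as the error of a two-point quadrature rule.

**Step 1.** For $1<\alpha<\beta<\infty$, we find $x,y$ arbitrarily close to $c$ such that $\rho<r<1$, $a,b>0$, and

$$\Delta_p(x,y)<0\ \text{ for }p\in(\alpha,\beta),\qquad\Delta_p(x,y)>0\ \text{ for }p\in[1,\infty)\setminus[\alpha,\beta]. \tag{3.7}$$

Take $\rho=1-2\delta$ and $r=1-\delta$, with $\delta>0$ small. Put

$$\lambda(t)=\frac{t^{\beta-\alpha}-\rho^{\beta-\alpha}}{r^{\beta-\alpha}-\rho^{\beta-\alpha}},\qquad a=\int_\rho^r\Big(\frac tr\Big)^{\alpha-1}\lambda(t)\,dt,\qquad b=\int_\rho^r\Big(\frac t\rho\Big)^{\alpha-1}(1-\lambda(t))\,dt.$$

With these values, the right side of (3.6) equals

$$\int_\rho^rt^{\alpha-1}\big[\lambda(t)r^{p-\alpha}+(1-\lambda(t))\rho^{p-\alpha}-t^{p-\alpha}\big]dt.$$

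The function $\xi\mapsto\xi^{(p-\alpha)/(\beta-\alpha)}$ is strictly concave for $p\in(\alpha,\beta)$ and strictly convex for $p\notin[\alpha,\beta]$. Applying this with $\xi=t^{\beta-\alpha}$ gives the signs in (3.7).

For small $\delta$, we have $0<a\le\delta$ and $0<b\le2\delta$. Hence $r-a$ and $\rho+b$ belong to $[1-2\delta,1]$. Fix a two-dimensional subspace containing $c$. On its unit circle, the continuous function $\langle c,j(\cdot)\rangle$ takes every value in $[-1,1]$, and by strict convexity it equals $1$ only at $c$. So this subspace contains $x,y$ with the prescribed values of $r,\rho,a,b$. By compactness, $x,y\to c$ as $\delta\to0$.

**Step 2.** We construct $T$.

Apply Step 1 to each interval $(\alpha_n,\beta_n)$. This gives $x_n,y_n\to c$, with the $x_n$ distinct and different from $c$. Denote the corresponding value of $a$ by $a_n$.

For $x$ near $x_n$, formula (3.6) gives $\Delta_p(x,y_n)\ge\|x\|^{p-1}(a_n/2-1/p)$ for all $p\ge1$. This is positive for $p>2/a_n$. On the compact set $(Z\cup\{1\})\cap[1,2/a_n]$, we have $\Delta_p(x_n,y_n)>0$ by (3.7). By continuity, there are closed balls $U_n$ centred at $x_n$ such that

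$$\Delta_p(x,y_n)>0\qquad\text{for }x\in U_n\text{ and }p\in Z\cup(2/a_n,\infty). \tag{3.8}$$

We may take these balls pairwise disjoint, not containing $c$, and with radii tending to zero. Choose continuous functions $\chi_n:E\to[0,1]$ supported in $U_n$ with $\chi_n(x_n)=1$, and set

$$Tx=c+\sum_n\chi_n(x)(y_n-c).$$

The sum is locally finite away from $c$, and $y_n\to c$. Thus $T$ is continuous.

Put $\psi(t)=\|c+t(y_n-c)\|^p$. Since $\psi$ is convex,

$$\phi_p\big(c,c+t(y_n-c)\big)=\int_0^t\big(\psi'(t)-\psi'(s)\big)ds$$

is nondecreasing in $t\ge0$. Hence, for $x$ and $p$ as in (3.8),

$$\phi_p(c,Tx)\le\phi_p(c,y_n)<\phi_p(c,x).$$

In particular, $T$ has no fixed point in $U_n$. Outside these balls, $T\equiv c$. Therefore $F(T)=\{c\}$ and $Z\subset\mathcal E(T)$. Finally, if $p\notin Z$, then $p\in(\alpha_n,\beta_n)$ for some $n$, and $\phi_p(c,Tx_n)>\phi_p(c,x_n)$ by (3.7). □

The last theorem concerns iterations that mix two gauges. It uses the fact that Theorem 3.1 requires only hemicontractivity for the second gauge.

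**Theorem 3.5.** *Let $g,h$ be nowhere proportional. Let $T:E\to E$ be any quasi-$D_g$-nonexpansive mapping whose fixed point set is not exceptional. Then there are a closed half-space $H$, whose interior meets $F(T)$, and a point $y\notin H$ such that $T\Pi_H^hy=y$.*

*Proof.* By Theorem 3.1, $T$ is not $D_h$-hemicontractive. So there are $x\in E$ and $c\in F(T)$ such that $y=Tx$ satisfies $\langle c-x,J_hx-J_hy\rangle>0$. In particular, $y\ne x$. Put

$$H=\{w\in E:\langle w-x,J_hy-J_hx\rangle\le0\}.$$

Then $c\in\operatorname{int}H$, and $y\notin H$ because $J_h$ is strictly monotone. Lemma 2.1 gives $\Pi_H^hy=x$. Hence $T\Pi_H^hy=y$. □

**Remark 3.2.** Let $p>2$, and let $E$ be $p$-uniformly convex and uniformly smooth. Let $T:E\to E$ be closed and quasi-$\phi$-nonexpansive in the original sense of [13], that is, for exponent $2$. Suppose that $F(T)$ is not exceptional. Take $H$ and $y$ from Theorem 3.5, with $g(t)=t$ and $h(t)=t^{p-1}$.

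In the notation of [6, Algorithm 3.1], choose

$$E_1=E,\quad C=H,\quad E_2=E_3=M=\mathbb R,\quad A=0,\quad B=S=I,$$

and let all equilibrium data vanish. The resolvent on $E_1$ is then $\Pi_H^p$, and the solution set is $(H\cap F(T))\times\{0\}\ne\emptyset$. Start from $(x_1,y_1)=(y,0)$. We obtain $e_1=0$, $T\theta_1=x_1$, $z_1=x_1$ and $w_1=y_1$. No point is cut from $C_1$ or $Q_1$. By induction, the algorithm stays at $(y,0)$, which is not a solution.

Thus, for *each* such $T$, the conclusion of [6, Theorem 3.1] fails for some admissible choice of the other data if its hypothesis on $T$ is read with $\phi$ in place of $\phi_p$.

## 4. The conclusion

In a smooth and strictly convex space of dimension at least two, the quasi-$\phi_p$-nonexpansive self-mappings of the space form essentially different classes for different $p$. Two such classes can share a mapping only when its fixed point set is a sector or lies on a line through the origin. In uniformly convex and uniformly smooth spaces, which include $L_r$, $l_r$ and $W_r^m(\Omega)$ for $1<r<\infty$, all these sets occur. In reflexive spaces, apart from the fixed point sets $\{0\}$ and $E$, the exponent can always be changed only when it is increased and the fixed point set is a ball centred at the origin. Consequently, convergence theorems for different exponents concern largely different mappings, even in a Hilbert space.
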